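# Isolated Cycles and Identification in Recursive SEM

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive linear Structural Equation Model (SEM) is identified if its coefficients can be computed one variable at a time. We study models in which this fails because the variables wait for one another in cycles. Brito and Pearl conjectured that only finitely many parameterizations fit the data whenever no two cycles meet. We disprove the conjecture, and show that models with isolated cycles can simulate all recursive models.

We then supply the missing condition. Every cycle is *singular*, *linear* or *quadratic*. Without singular cycles, the parameters can be computed with one square root per quadratic cycle. For a model with isolated cycles and as many parameters as covariances, the answer is exact: the number of complex solutions is infinite if some cycle is singular, and is otherwise $2^q$, where $q$ counts the quadratic cycles. Our main result is a graphical criterion that determines this number in deterministic polynomial time. It gives a necessary and sufficient condition for the identification of these models, however many parents their variables have.

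## 1 Introduction

A structural equation model describes each observed variable as a linear function of its direct causes and an error term. The coefficients are causal effects, and the identification problem asks whether the covariances of the observed variables determine them.

Graphical methods usually proceed in stages. Once the equation of a variable is known, its error term can be computed and used as an instrument in other equations. This process stops when every remaining variable needs the error term of another remaining variable.

As an example, let four outcomes respond to the same two treatments $X_p,X_q$. Two further variables $X_y,X_z$ are available as instruments, and one of them, indexed by $z_j\in\{y,z\}$, is valid for outcome $j$:

$$X_j=\lambda_{pj}X_p+\lambda_{qj}X_q+\varepsilon_j,\qquad \operatorname{cov}(\varepsilon_j,X_{z_j})=0,\qquad \operatorname{cov}(\varepsilon_j,\varepsilon_{j+1})=0 .$$

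Here $j$ is read modulo 4, and all other covariances are unrestricted. Each outcome has two unknown coefficients and one instrument, so it must borrow the error term of a neighbor. Our criterion gives the following results.

| $(z_1,z_2,z_3,z_4)$ | Parameterizations that fit the data |
|---|---|
| $(y,z,y,z)$ | infinitely many |
| $(y,y,y,z)$ | one |
| $(y,y,z,z)$ | two |

The three models have the same numbers of equations and unknowns, and the same cycle. This paper shows how to tell such cases apart from the causal diagram.

### 1.1 Related Work

Brito and Pearl [1] recorded the order in which equations must be solved in a *dependence graph*, and obtained identification when this graph is acyclic. They observed that a cycle leads to a polynomial equation in one unknown. They expected this polynomial never to vanish, and conjectured that isolated cycles always leave finitely many solutions.

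The half-trek criterion of Foygel, Draisma and Drton [2] strengthens the acyclic result. Their paper also contains finite-to-one and infinite-to-one models that the criterion leaves undecided. Later sufficient conditions appear in [3, 4], and Tian [5] gave a complete method under a restriction on the bidirected edges. General algebraic algorithms take exponential time [6], or search only for identifying formulas of bounded degree [7].

The closest work concerns models whose directed edges form a tree, so that no variable has two parents. Van der Zander et al. [8] studied cycles of missing bidirected edges in these models. Gupta and Bläser [9] composed Möbius transformations around such cycles and obtained a complete randomized algorithm. Van der Zander [10] recently replaced its random identity tests by a complete graphical criterion. We take the Möbius viewpoint from [9] and the reciprocal substitution of Section 3.2 from [10].

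Degenerate cycles of equations already occur in trees. They do not by themselves refute the conjecture, because bidirected edges can add further arcs to the dependence graph.

### 1.2 Overview of Results

We first give an eight-variable counterexample whose dependence graph is a single cycle. We then extend any recursive model to one with isolated cycles and the same number of solutions (Theorem 1).

Next we classify cycles, and prove that the conjectured conclusion holds when none is singular (Theorem 2). The main result, Theorem 3, gives the exact number of solutions for models with isolated cycles and as many parameters as covariances. Theorem 4 finds the cycles in polynomial time. It also decides finiteness for every model in which each variable lacks at most one instrument.

In a tree, the coefficients of the equations of a cycle are sums along directed paths. In a general diagram they are determinants and inner products of vectors of determinants. Our main tools are a graphical factorization of these determinants and a graphical test for the vanishing of the inner products.

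## 2 Background

### 2.1 Structural Equation Models and Identification

A model $M$ has variables $X_v$, indexed by a set $V$ of size $n$, and equations

$$X_v=\sum_{p\in pa(v)}\lambda_{pv}X_p+\varepsilon_v .$$

We assume that the model is recursive, that is, the parent relation is acyclic. The error covariance matrix $\Omega=(\omega_{uv})$ vanishes at specified pairs $\{u,v\}$ with $u\ne v$, called the *missing pairs*. A parameterization assigns real values to the remaining parameters, with $\Omega$ positive definite. It generates the covariance matrix

$$\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.$$

**Definition 1 (K-Identification [1])** *A model is* $k$-identified *if, outside a null set of parameterizations, at most $k$ parameterizations generate the same $\Sigma$. It is* identified *if it is 1-identified.*

Write $\langle\cdot,\cdot\rangle$ for covariance, extended bilinearly to linear combinations of the $X_v$. Parameter values that generate $\Sigma$ correspond to the choices of $\varepsilon'_v\in X_v+\operatorname{span}(X_{pa(v)})$ with

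$$\langle\varepsilon'_u,\varepsilon'_v\rangle=0\quad\text{for every missing pair }\{u,v\}.\tag{1}$$

We treat the parameters as indeterminates. Let $R$ be their polynomial ring over $\mathbb C$, let $L$ be its field of fractions, and let $F=\mathbb C(\Sigma)\subseteq L$.

**Definition 2 (Degree)** *The* degree *of $M$ is $\deg M=[L:F]$, which may be infinite.*

The following facts are standard.

**Lemma 1**

*(a) If $\deg M=d<\infty$, then (1) has exactly $d$ complex solutions for almost every parameterization. Thus $M$ is $d$-identified. If $d$ is even, $M$ is not identified.*

*(b) The degree is infinite if and only if there are vectors $d_v\in\operatorname{span}_L(X_{pa(v)})$, not all zero, with*

$$\langle d_u,\varepsilon_v\rangle+\langle\varepsilon_u,d_v\rangle=0\quad\text{for every missing pair }\{u,v\}.\tag{2}$$

*In that case $M$ is not $k$-identified for any $k$.*

### 2.2 Graphical Representation

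The causal diagram has an edge $p\to v$ for each $p\in pa(v)$, and an edge $u\leftrightarrow v$ for each pair that is not missing. In the latter case $u$ and $v$ are *siblings*. The set $sib[v]$ consists of $v$ and its siblings. Every variable counts as its own ancestor and descendant.

A variable $y$ is *exogenous for $u$* if no ancestor of $y$ lies in $sib[u]$. These variables form a set $Ex(u)$ that is closed under taking ancestors. This has two consequences.

- The families $(\varepsilon_y)$ and $(X_y)$, for $y\in Ex(u)$, are related by a unitriangular matrix.
- If $y\in Ex(u)$, then $\langle\varepsilon_u,X_p\rangle=0$ for every ancestor $p$ of $y$.

A model is *saturated* if it has as many missing pairs as directed edges. Equivalently, it has as many parameters as $\Sigma$ has distinct entries.

### 2.3 Auxiliary Sets and Instrument Sets

We recall the setting of [1]. Order the variables by depth, the length of the longest directed path ending at the variable. Let $Inc(v)$ be the set of edges joining $v$ to earlier variables. By Wright's rule, each correlation with $v$ is an affine function of the parameters on $Inc(v)$. An *auxiliary set* $\mathcal A_v$ consists of $|Inc(v)|$ variables for which these functions have a nonsingular coefficient matrix.

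The *dependence graph* has an arc $z\Rightarrow v$, for $z\in\mathcal A_v$, when $z$ is a descendant of $v$ or there is a path $z\leftarrow\cdots\leftarrow w\leftrightarrow v$. A lone edge $z\leftrightarrow v$ in $Inc(v)$ creates no arc; see Case 1 in the proof of Theorem 3 of [1].

Our positive results use the version of these notions from [2], in which the error covariances have been eliminated. Put $H_{yp}=\langle\varepsilon_y,X_p\rangle$.

**Definition 3 (Instrument Set)** *A set $Y_u\subseteq V\setminus sib[u]$ is an* instrument set *for $u$ if $|Y_u|=|pa(u)|$ and $\det H_{Y_u,pa(u)}\ne0$. Given such a set for every $u$, the* instrument graph *has an arc $y\Rightarrow u$ for each $y\in Y_u\setminus Ex(u)$.*

The half-trek criterion is the case in which the instrument graph is acyclic.

A cycle of length two uses one correlation twice. We therefore say that either graph has *isolated cycles* if all its directed cycles have length at least three and no two share a variable. Each strongly connected component is then a single variable or a chordless cycle.

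## 3 Analysis of Identification

Proofs not given in the text are in Appendix A.

### 3.1 A Counterexample

Let $M_0$ have sources $a,b,c,d$, further variables $1,2,3,4$, and edges

$$a\to1,\qquad c\to2,\qquad a,b\to3,\qquad c,d\to4,$$

$$a\leftrightarrow b,\quad c\leftrightarrow d,\quad 1\leftrightarrow a,b,c,\quad 2\leftrightarrow a,c,d,\quad 3\leftrightarrow b,c,1,\quad 4\leftrightarrow a,d,2 .$$

Use the order $a,b,c,d,1,2,3,4$ and the sets

$$Y_1=\{4\},\quad Y_2=\{1\},\quad Y_3=\{a,2\},\quad Y_4=\{c,3\},$$

with $Y_v=\emptyset$ for the sources. Let $\mathcal A_v$ consist of $Y_v$ and the earlier siblings of $v$.

When the directed coefficients outside $Inc(v)$ vanish, the coefficient matrix of $\mathcal A_v$ has determinant $\pm\det\Omega_{Y_v,pa(v)}$. For $v=1,2,3,4$ this is, up to sign,

$$\omega_{4a},\qquad \omega_{1c},\qquad \omega_{ab}\omega_{2a},\qquad \omega_{cd}\omega_{3c}.$$

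Hence the $\mathcal A_v$ are auxiliary sets. Since $H=\Omega$ at $\Lambda=0$, the $Y_v$ are instrument sets.

No arc leaves a source. The member $1$ of $\mathcal A_3$ creates no arc, because its only parent $a$ is not a sibling of $3$. Likewise $2\in\mathcal A_4$ creates none. So the only arcs, in either graph, are $1\Rightarrow2\Rightarrow3\Rightarrow4\Rightarrow1$.

Now solve (1), assuming that all parameters are nonzero. The missing pairs that contain a source say exactly that $\varepsilon'_i=\varepsilon_i+t_ix_i$, where

$$x_1=\varepsilon_a,\quad x_2=\varepsilon_c,\quad x_3=\varepsilon_a-\frac{\omega_{aa}}{\omega_{ab}}\varepsilon_b,\quad x_4=\varepsilon_c-\frac{\omega_{cc}}{\omega_{cd}}\varepsilon_d .$$

The remaining equations are $t_i\omega_{ja}+t_j\omega_{ic}=0$, for $i\in\{1,3\}$ and $j\in\{2,4\}$. Their solutions form the line

$$(t_1,t_2,t_3,t_4)=t\,(\omega_{1c},-\omega_{2a},\omega_{3c},-\omega_{4a}).\tag{3}$$

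Thus $M_0$ is not $k$-identified for any $k$, and the conjecture is false.

The free parameter $t$ can absorb any one additional equation. Copies of $M_0$ can therefore provide auxiliary sets that carry no information.

**Theorem 1** *For every recursive model $M$ with $n$ variables and $m$ directed edges, one can construct a model $M'$ with $n+8m$ variables such that:*

*(a) $M'$ has auxiliary sets, and also instrument sets, whose graph has isolated cycles;*

*(b) for every $k$, $M'$ is $k$-identified if and only if $M$ is.*

So isolation alone does not make the identification problem any easier. We must look inside the cycles.

### 3.2 Basic System of Equations for a Cycle

Let $N$ be the $2n\times n$ matrix obtained by stacking $I-\Lambda$ on $\Omega$, and call its rows $\ell_a$ and $\omega_a$. Row $\ell_a$ is supported on $a$ and its children. Row $\omega_a$ is supported on $sib[a]$. For $x=\sum_a\xi(a)\varepsilon_a$, the coefficient of $X_p$ in $x$ is $\ell_p\xi$, and $\langle x,\varepsilon_z\rangle=\omega_z\xi$.

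Suppose that $Z$ indexes $|pa(u)|-1$ independent rows of $H_{V,pa(u)}$. Let $N_u$ consist of the rows $\ell_a$ with $a\notin pa(u)$ and the rows $\omega_z$ with $z\in Z$. Writing $e_a$ for a unit vector, define

$$\xi_u(a)=\det\begin{pmatrix}N_u\\ e_a\end{pmatrix},\qquad x_u=\sum_a\xi_u(a)\varepsilon_a,\qquad m_u(a)=\langle x_u,\varepsilon_a\rangle=\det\begin{pmatrix}N_u\\ \omega_a\end{pmatrix}.$$

The vector $x_u$ spans the vectors in $\operatorname{span}(X_{pa(u)})$ that are orthogonal to all $\varepsilon_z$, $z\in Z$. It is the direction that these instruments leave undetermined.

Multiplying on the right by $(I-\Lambda)^{-1}$, which has determinant one, gives two further descriptions. The $X$-coordinates of $x_u$ are the signed maximal minors of $H_{Z,pa(u)}$, and $m_u(a)=\pm\det H_{Z\cup\{a\},pa(u)}$ for $a\notin Z$.

Now consider an isolated cycle $u_1\Rightarrow\cdots\Rightarrow u_r\Rightarrow u_1$ of the instrument graph, with indices modulo $r$. Construct $\xi_j$ and $x_j$ from $Z_j=Y_{u_j}\setminus\{u_{j-1}\}$, and put

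$$\alpha_j=m_{u_j}(u_{j-1}),\qquad \beta_j=m_{u_j}(u_{j+1}),\qquad \gamma_j=\langle x_j,x_{j+1}\rangle .$$

By Definition 3, $\alpha_j\neq0$. Substituting $\varepsilon'_{u_j}=\varepsilon_{u_j}+t_jx_j$ in the equations of consecutive pairs gives

$$\beta_jt_j+\alpha_{j+1}t_{j+1}+\gamma_jt_jt_{j+1}=0 .\tag{4}$$

If one $t_j$ vanishes, they all do. Otherwise the reciprocals $s_j=1/t_j$ satisfy the linear system

$$\alpha_{j+1}s_j+\beta_js_{j+1}+\gamma_j=0,\tag{5}$$

whose determinant is $\prod_j\alpha_j-(-1)^r\prod_j\beta_j$.

**Definition 4 (Type of a Cycle)** *The cycle is* singular *if $\prod_j\alpha_j=(-1)^r\prod_j\beta_j$. Otherwise (5) has a unique solution over $L$. The cycle is then* linear *if some $s_j$ is zero, and* quadratic *if none is.*

Thus (4) has one solution for a linear cycle and two for a quadratic cycle.

**Theorem 2** *Suppose that the instrument graph has isolated cycles, that none is singular, and that $q$ are quadratic. Then $L$ is obtained from $F$ by adjoining at most $q$ successive square roots. In particular, $\deg M$ divides $2^q$, the model is $2^q$-identified, and it is identified if and only if $\deg M=1$.*

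Definition 4 is stated in terms of polynomial identities. The next two sections translate it into conditions on the diagram.

### 3.3 Blocks and Singular Cycles

The nonzero entries of a square submatrix of $N$ form a bipartite graph between its rows and columns, which can be read from the diagram. Suppose that this graph has a perfect matching, and delete the edges that lie in none. The connected components that remain, regarded as square submatrices, are the *blocks* of the minor. We discard blocks consisting of a single entry $1$. Two blocks *agree* if their determinants are proportional.

**Lemma 2**

*(a) A minor of $N$ is nonzero if and only if its bipartite graph has a perfect matching. Its irreducible factors are then the determinants of its blocks.*

*(b) Whether two blocks agree is decided by comparing their sets of parameters and testing two explicit graphs for a common spanning tree.*

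*(c) Equality of two signed products of minors of $N$ is decidable in deterministic polynomial time.*

The symmetry of $\Omega$ makes (b) necessary, since different blocks can have the same determinant. From now on we identify a block with its determinant, up to a constant.

Lemma 2 characterizes singular cycles in every model. A cycle is singular exactly when all $\beta_j$ are nonzero, the $\alpha_j$ and the $\beta_j$ have the same combined list of blocks, and the signs match as in Definition 4.

In the example of Section 1, each $\alpha_j$ and $\beta_j$ has a single block, of the form

$$[w\,i]=\omega_{wp}\omega_{iq}-\omega_{wq}\omega_{ip}.$$

The two products are, up to a common sign,

$$[z_1\,4][z_2\,1][z_3\,2][z_4\,3]\qquad\text{and}\qquad[z_1\,2][z_2\,3][z_3\,4][z_4\,1].$$

So the cycle is singular exactly when $z_1=z_3$ and $z_2=z_4$.

### 3.4 Tiles and Linear Cycles

The coefficients $\gamma_j$ are sums of products of minors, and need a separate test. Let $x,x'$ be two of the vectors of Section 3.2, with coordinates $\xi,\xi'$ and sets $Z,Z'$.

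Their *overlap graph* has a left node for each $a$ with $\xi(a)\ne0$, and a right node for each $b$ with $\xi'(b)\ne0$. It joins $a$ to $b$ if $a=b$, or if

$$a\leftrightarrow b\quad\text{and}\quad\xi(a)\xi'(b)\ne\xi(b)\xi'(a).$$

Lemma 2 constructs this graph in polynomial time.

**Lemma 3** *$\langle x,x'\rangle\ne0$ if and only if the overlap graph has a path from a left node outside $Z'$ to a right node outside $Z$.*

Now let $M$ be saturated. Order the components of the instrument graph topologically, fix a cycle, and let $K$ be the set of variables in earlier components. For a set $J$ of indices on the cycle, let $M_J$ have the directed edges of $M$ and only the following missing pairs:

- $\{w,y\}$, for $w\in K$ and $y\in Y_w$;
- $\{u_l,z\}$, for all $l$ and $z\in Z_l$;
- $\{u_l,u_{l+1}\}$, for $l\in J$.

In a linear cycle, the zeros of $s$ cut the cycle into intervals. The next definition describes these intervals without solving (5).

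**Definition 5 (Tile)** *Let $j<k\le j+r$. If $k=j+1$, the interval $[j,k]$ is a* tile *when $\gamma_j=0$. If $k>j+1$, put $J=\{j+1,\dots,k-2\}$. The interval is then a tile when $\gamma_j\ne0$ and, in the diagram of $M_J$, some block $f$:*

*(i) occurs in both $\beta_j$ and $\alpha_k$;*

*(ii) occurs in none of $\beta_l,\alpha_{l+1}$ with $l\in J$;*

*(iii) is absent from some nonzero $\xi_j(a)$ with $a\in sib[u_{j+1}]\cup\{u_{j+2}\}$.*

**Tiling Criterion:** *A cycle is* tiled *if some $\beta_j$ is zero, or if there are indices $j_0<j_1<\dots<j_h=j_0+r$ such that every $[j_{i-1},j_i]$ is a tile.*

There are $r^2$ intervals to examine. By Lemmas 2 and 3, the criterion can be checked in deterministic polynomial time.

### 3.5 Model Identification Using Cycles

We can now state the main result.

**Theorem 3** *Let $M$ be a saturated model whose instrument graph has isolated cycles.*

*(a) If some cycle is singular, then $M$ is not $k$-identified for any $k$.*

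*(b) Otherwise a cycle is linear if and only if it is tiled, and $\deg M=2^q$, where $q$ is the number of cycles that are not tiled.*

*Consequently, $M$ is identified if and only if every cycle is nonsingular and tiled.*

The example of Section 1 is saturated. Each $\gamma_j$ is nonzero, because the overlap graph joins the two copies of $p$. The minors $\beta_j$ and $\alpha_k$ share a block only when $k=j+2$ and $z_j=z_{j+2}$, and these intervals are tiles. For $(y,y,y,z)$ the tiles $[1,3]$ and $[3,5]$ cover the cycle. For $(y,y,z,z)$ there are no tiles. This completes the table.

It remains to find the instrument sets. Given a set $K$ of solved variables, the instruments *available* to $u\notin K$ are $Ex(u)\cup(K\setminus sib[u])$. The *defect* of $u$ is $|pa(u)|$ minus the rank of their rows in $H_{V,pa(u)}$. If the defect is one, a basis of these rows defines $x_u$ and $m_u$.

Let $D_K$ be the directed graph on the variables of defect one that has an arc $v\Rightarrow u$ when $\{u,v\}$ is missing and $m_u(v)\ne0$. Start with $K=\emptyset$ and repeat the following steps until neither applies.

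1. If a variable has defect zero, add it to $K$.
2. Otherwise, add the variables of a nonsingular cycle of $D_K$ of length at least three.

**Theorem 4**

*(a) The procedure runs in deterministic polynomial time. It reaches $K=V$ if and only if $M$ has instrument sets with isolated cycles, none of them singular. If Step 2 also accepts singular cycles, it reaches $K=V$ if and only if $M$ has instrument sets with isolated cycles.*

*(b) If the original procedure stops with $K\ne V$ and every remaining variable has defect one, then $M$ is not $k$-identified for any $k$.*

In particular, suppose that every variable lacks at most one instrument, in the sense that its defect is at most one for $K=\emptyset$. Then $M$ is $k$-identified for some $k$ exactly when the procedure reaches $K=V$. Saturation is not needed here.

## 4 Discussion

The conjecture of [1] holds, for instrument graphs, once singular cycles are excluded. For saturated models this exclusion is also necessary, and Theorem 3 determines the number of solutions. Theorem 1 explains why some assumption such as saturation is needed: a complete criterion for all models with isolated cycles would solve the identification problem for all recursive models.

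Tiles can also be used when $M$ is not saturated. Suppose that its cycles are isolated and nonsingular, and add a bidirected edge at every missing pair that the instrument sets do not use. If the instrument graph is unchanged, every tiled cycle of the resulting saturated model is linear in $M$. Indeed, by Cramer's rule, the identity $s_j=0$ survives when the added parameters are set to zero.

Two questions remain open. First, unused missing pairs may eliminate the second solution of a quadratic cycle. For trees, [10] determines when this happens. For general diagrams we prove only the bound of Theorem 2. Second, overlapping cycles can leave variables of defect two or more, and our results give no complete criterion there.

## Appendix A

**Proof of Lemma 1:**

In characteristic zero, the degree of a generically finite polynomial map is the size of its general fiber. The exceptional parameters lie in a proper algebraic set, which is null. Nonreal solutions of (1) come in conjugate pairs, so if $d$ is even the true solution is not the only real one. Every real solution is a parameterization, because $(I-\Lambda')^T\Sigma(I-\Lambda')$ is positive definite. This proves (a).

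Equations (2) describe the kernel of the differential of $(\Lambda,\Omega)\mapsto\Sigma$. This kernel is nonzero over $L$ exactly when $L/F$ is transcendental. The constant rank theorem then gives a real fiber of positive dimension through almost every parameterization. □

**Proof of Theorem 1:**

For every directed edge $e$ of $M$, add a copy of $M_0$ with variables $a^e,\dots,4^e$. If $e$ points to $v$, add bidirected edges

- from $1^e$ to every variable of $M$ except $v$;
- from $a^e$ and from $3^e$ to every descendant of $v$, including $v$.

(a) Order all sources first, then the variables $1^e,\dots,4^e$ of each copy, then the remaining variables by depth. Keep the sets $Y$ inside the copies. For $v\in V$, let $Y_v$ consist of the $1^e$ with $e$ pointing to $v$. Form auxiliary sets by adding the earlier siblings.

For $v\in V$, the entries of $\Omega_{Y_v,pa(v)}$ are distinct indeterminates. The calculation of Section 3.1 therefore shows that all these sets are valid. Within a copy, the auxiliary sets have gained only sources, which create no arcs. Every arc other than $4^e\Rightarrow1^e$ goes forward in the order, and no arc enters a copy from outside. So the only cycles are those of the copies.

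(b) Assume that all parameters are nonzero, and consider (1) for $M'$. The equations within $V$ are those of $M$. The equations within a copy leave exactly the parameter $t$ of (3). Since $a^e$ is not a sibling of any proper ancestor of $v$, the pair $\{1^e,v\}$ gives

$$\langle\varepsilon_{1^e},\varepsilon'_v\rangle+t\,\omega_{1^ec^e}\,\omega_{a^ev}=0,$$

which determines $t$.

All other equations hold automatically. Different copies have uncorrelated errors. For $y\in\{b^e,c^e,d^e,2^e,4^e\}$, the vector $\varepsilon'_y$ involves only errors from this set, and these are uncorrelated with $V$. For $y\in\{a^e,3^e\}$, it involves only the errors of $a^e,b^e,3^e$. These are uncorrelated with the non-descendants of $v$, which form a set closed under taking ancestors.

Each solution for $M$ thus extends uniquely to one for $M'$. The restriction of parameterizations is a surjective coordinate projection between open sets. By Fubini's theorem, a set is null exactly when its preimage is null. □

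**Proof of Theorem 2:**

Order the components $B_1,\dots,B_h$ of the instrument graph topologically. Let $F_i$ be generated over $F$ by the coefficients of the edges into $B_1\cup\dots\cup B_i$. Then $F_0=F$ and $F_h=L$.

For $u\in B_i$, let $Z_u$ be $Y_u$ without its predecessor on the cycle, if there is one. Every member of $Z_u$ is exogenous for $u$ or lies in an earlier component. Hence

$$W_u=\operatorname{span}\{\varepsilon_y:y\in Z_u\cup Ex(u)\}$$

has a basis with $X$-coordinates in $F_{i-1}$. The vectors of $X_u+\operatorname{span}(X_{pa(u)})$ orthogonal to $W_u$ form an affine space that is defined over $F_{i-1}$ and contains $\varepsilon_u$.

If $B_i=\{u\}$, this space is a point, so $F_i=F_{i-1}$. If $B_i$ is a cycle, the space of $u_j$ is contained in the line through $\varepsilon_{u_j}$ with direction $x_j$. Add the equations of consecutive pairs. The resulting system is defined over $F_{i-1}$. By (4), over an algebraic closure of $L$ it has one solution if the cycle is linear, and at most two if it is quadratic. So $[F_i:F_{i-1}]$ is one in the first case and at most two in the second. Lemma 1(a) gives the remaining claims. □

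**Proof of Lemma 2:**

We use the Dulmage–Mendelsohn decomposition [11]. A matrix with a perfect matching can be permuted to block triangular form, with its blocks on the diagonal. Within a block, every nonzero entry lies in a perfect matching, and a perfect matching remains after any one row and any one column are deleted.

Replace all nonzero entries of $I-\Lambda$, including the ones, by independent variables $\ell_{ac}$. Minors and their factors are homogeneous in each row $\ell_a$. Setting $\ell_{aa}=1$ afterwards removes the factors $\ell_{aa}$, and preserves irreducibility and non-proportionality of the other factors.

(a) We first show that terms do not cancel; compare [12]. In a perfect matching, draw $a\to b$ when row $\omega_a$ is matched to column $b$. This gives disjoint paths and cycles. The monomial determines the matches of the rows $\ell_a$, and determines the paths and cycles up to direction. The direction of a path is forced, because only its last index is not among the $\omega$-rows of the submatrix. Reversing a cycle preserves the sign. So equal monomials have equal signs.

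For irreducibility we adapt Frobenius's argument for matrices of distinct variables [11]. Grade the variables by

$$\deg\omega_{ab}=e_a+e_b,\qquad\deg\ell_{ac}=e'_a+e_c,$$

where the $e_a,e'_a$ are independent. Call $a$ *doubled* in a block if both row $\omega_a$ and column $a$ occur. The determinant of the block is homogeneous. It has degree two in the coordinates of doubled indices and at most one in all others.

In any factorization, the factors are homogeneous, and each coordinate has positive degree in at most one of them. This is clear for degree one. If $a$ is doubled, the factor containing $\omega_{aa}$ takes the whole degree two. Every entry occurs in some factor, which must then carry the coordinates of both its row and its column. The block is connected, so one factor carries all coordinates and the others are constant.

(b) Let $A,A'$ be blocks with determinants $f,f'$. If they agree, they have the same variables, so assume this. They then have the same doubled indices. Let $U$ be the linear space of values of the variables for which all row sums of $A$ vanish.

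We claim that the blocks agree exactly when $f'$ vanishes on $U$. Necessity is clear. For sufficiency, note that the cofactors of $A$ are nonzero and are not divisible by $f$. So a general point of $\{f=0\}$ has a kernel vector with no zero entry. Rescaling the variables according to the grading moves this point into $U$. Since $f'$ is homogeneous, it vanishes on $\{f=0\}$, and irreducibility proves the claim.

The space $U$ is spanned by the following assignments, in which all other variables are zero:

- $\omega_{ab}=1$ and $\omega_{aa}=\omega_{bb}=-1$, for an off-diagonal entry with $a,b$ both doubled;
- $\omega_{ab}=1$ and $\omega_{aa}=-1$, for an entry of row $\omega_a$ with only $a$ doubled;
- values $1$ and $-1$ on two entries of a row other than the rows $\omega_a$ with $a$ doubled.

In $A'$, the first assignment gives $-(e_a-e_b)(e_a-e_b)^T$. Each of the others gives entries $1$ and $-1$ in a single row or column. Thus on $U$ we have $A'=\sum_i y_i\,p_iq_i^T$ with free coefficients $y_i$, where each $p_i$ and $q_i$ is a unit vector or a difference of two.

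Regard the $p_i$ as edges of a graph on the rows and one extra node, and the $q_i$ as edges of a graph on the columns and one extra node. By the Cauchy–Binet formula, $f'$ is nonzero on $U$ exactly when some set of indices gives a spanning tree in both graphs (the rank-one argument of [13]). Matroid intersection decides this in polynomial time [14].

(c) After testing for zero factors and comparing the lists of blocks, only a constant remains to be determined. Order monomials lexicographically, with the $\omega_{aa}$ first. The leading matching of a minor has no cycle of length at least two, since diagonal entries would give a larger monomial. It is therefore the only matching with its monomial, and the leading coefficient is its sign. One maximum-weight matching, with powers of 3 as weights, finds it. □

**Proof of Lemma 3:**

Put $g=\langle x,x'\rangle=\xi^T\Omega\xi'$. For vectors $\mu$ supported on $Z$ and $\nu$ supported on $Z'$, define

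$$T_{ab}=\xi(a)\xi'(b)-\xi(a)\mu(b)-\nu(a)\xi'(b).$$

Since $\Omega\xi$ vanishes on $Z$ and $\Omega\xi'$ vanishes on $Z'$, we have $g=\sum_{a,b}\omega_{ab}T_{ab}$. Direct expansion also gives

$$\xi(b)\xi'(a)T_{ab}+\xi(a)\xi'(b)T_{ba}=\xi(b)\xi'(b)T_{aa}+\xi(a)\xi'(a)T_{bb}.\tag{6}$$

Suppose that there is no path as in the lemma. On a component whose left nodes all lie in $Z'$, put $\nu=\xi$ on the left and $\mu=0$ on the right. On any other component the right nodes all lie in $Z$; there put $\nu=0$ and $\mu=\xi'$. Set all other coordinates to zero.

Then $T$ vanishes on the diagonal, on the edges of the overlap graph, and wherever $\xi(a)\xi'(b)=0$. Each remaining pair $a\leftrightarrow b$ has $\xi(a)\xi'(b)=\xi(b)\xi'(a)\neq0$, so (6) gives $T_{ab}+T_{ba}=0$. Hence $g=0$.

Conversely, suppose that $g=0$. Then $\Omega\xi'$ is a linear combination of the rows of the matrix $N_u$ that defines $\xi$. Let $\mu$ collect the coefficients of its rows $\omega_z$, and define $\nu$ symmetrically. Let a dot denote differentiation with respect to one parameter of $\Omega$. From $N_u\dot\xi=-\dot N_u\xi$ we obtain $\dot\xi^T\Omega\xi'=-\xi^T\dot\Omega\mu$, and similarly for $\xi'$. Therefore

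$$0=\dot g=\sum_{a,b}\dot\omega_{ab}T_{ab}.$$

So $T_{aa}=0$ for all $a$, and $T_{ab}=-T_{ba}$ whenever $a\leftrightarrow b$. By (6), $T_{ab}=0$ on every edge of the overlap graph, that is,

$$\frac{\nu(a)}{\xi(a)}+\frac{\mu(b)}{\xi'(b)}=1 .$$

Along a path that starts at a left node outside $Z'$, the first ratio is always 0 and the second is always 1. The path cannot reach a right node outside $Z$, where $\mu$ vanishes. □

**Proof of Theorem 3:**

Say that $u$ *uses* the pair $\{u,y\}$ if $y\in Y_u$. If $y\in Ex(u)$, then the row $H_{u,pa(y)}$ is zero, so $u\notin Y_y$. A pair used by both its members would therefore be a cycle of length two. By saturation, every missing pair is used exactly once. It follows that

$$Ex(u)\subseteq Y_u\quad\text{for every }u.\tag{7}$$

*Step 1: Singular cycles.* Assign each equation of (2) to the variable that uses its pair. The equation of $y\in Y_u$ involves $d_y$ only if $y\Rightarrow u$. So the square system (2) is block triangular, with one diagonal block for each component of the instrument graph.

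On the block of a cycle, the choice $d_{u_j}=t_jx_j$ leaves only the equations $\beta_jt_j+\alpha_{j+1}t_{j+1}=0$. These have a nonzero solution when the cycle is singular. Then the whole system is singular, and Lemma 1(b) proves (a).

From now on no cycle is singular. By Theorem 2 and saturation, the entries of $\Sigma$ are algebraically independent in $R$.

*Step 2: The rings of the models $M_J$.* Fix a cycle $B_i$, with $K$ as in Section 3.4. Let $R_J$ be the polynomial ring of $M_J$. Setting parameters to zero gives surjections $R_\emptyset\to R_J\to R$. Let $S\subseteq R_\emptyset$ be the $\mathbb C$-algebra generated by $\Sigma$ and the coefficients of the edges into $K$.

The proof of Theorem 2 applies to the components of $K$ in $M_\emptyset$. Indeed, the required determinants remain nonzero, and by (7) exogenous instruments remain exogenous. So $S$ is algebraic over $\mathbb C[\Sigma]$, and every nonzero element of $S$ divides a nonzero polynomial in $\Sigma$. Hence $S$ embeds in $R$ and in every $R_J$. Its field of fractions $E$ is the field $F_{i-1}$.

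In the coordinates $(\Lambda,\Sigma)$, the ring $R_J$ is defined by the equations of its missing pairs. By (7), we may replace $\varepsilon_y$ by $X_y$ for all exogenous instruments. This changes neither the ideal nor the minors that define the $x_l$. The equations used by $K$ then involve only generators of $S$, and the $X$-coordinates of each $x_l$ lie in $S$.

The equations from $Z_l$ are linear over $S$. Over $E$ they define a line $\varepsilon_{u_l}=\varepsilon_l^0+\tau_lx_l$. Therefore

$$P_J:=R_J\otimes_SE=E[\tau_1,\dots,\tau_r,\boldsymbol\eta]\big/(Q_l:l\in J),\tag{8}$$

where $\boldsymbol\eta$ lists the coefficients of edges into later components and $Q_l=\langle\varepsilon_{u_l},\varepsilon_{u_{l+1}}\rangle$. The ring $P_J$ is the localization of $R_J$ at the nonzero elements of $S$, so it is a domain.

The polynomial $Q_l$ is affine in each of $\tau_l,\tau_{l+1}$. Its partial derivatives are $\beta_l$ and $\alpha_{l+1}$, and the coefficient of $\tau_l\tau_{l+1}$ is $\gamma_l\in S$. In particular, $\gamma_l$ vanishes in $M_J$ exactly when it vanishes in $M$.

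*Step 3: The degree.* Take $J$ to be the whole cycle. By (8), $E[\tau]/(Q_1,\dots,Q_r)$ is a domain. Its points over an algebraic closure of $L$ are the solutions of (4), after a translation. So it is a field, of degree one for a linear cycle and two for a quadratic cycle. Its image in $L$ is $F_i$. Multiplying over all components shows that $\deg M$ is 2 raised to the number of quadratic cycles.

It remains to show that a cycle is linear exactly when it is tiled.

*Step 4: Points at infinity.* The expression $\Delta_l=\alpha_{l+1}\beta_l-\gamma_lQ_l$ does not depend on $\tau$, so it lies in $E$. In $M$ it equals $\alpha_{l+1}\beta_l$.

Suppose that $\beta_l=0$ in $M$. Then $\Delta_l=0$. If $\gamma_l$ were nonzero, the identity $\gamma_lQ_l=\alpha_{l+1}\beta_l$ would factor $Q_l$ in $E[\tau]$, although $P_{\{l\}}$ is a domain. So $\gamma_l=0$, and (5) gives $s_l=0$. The cycle is both linear and tiled.

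Now suppose that all $\beta_l$ are nonzero in $M$. Then $\Delta_l\ne0$, and $Q_l=0$ defines a Möbius transformation $\tau_l\mapsto\tau_{l+1}$ over $E$. Besides the true solution, these transformations have exactly one consistent assignment of projective values around the cycle. It is given by (5), and it has $\tau_l=\infty$ exactly when $s_l=0$.

Call $[j,k]$ *closed* if the transformations carry $\tau_j=\infty$ to $\tau_k=\infty$ and to finite values at all indices in between. The cycle is linear exactly when consecutive closed intervals cover it once. We show that the closed intervals are the tiles. For $k=j+1$, both conditions say that $\gamma_j=0$.

*Step 5: Common factors.* Let $k>j+1$ and $J=\{j+1,\dots,k-2\}$. A finite value of $\tau_{j+1}$ is the image of $\tau_j=\infty$ exactly when it is a zero of $\beta_j$. A finite value of $\tau_{k-1}$ is carried to $\infty$ exactly when it is a zero of $\alpha_k$. So $[j,k]$ is closed if and only if $\beta_j$ and $\alpha_k$ have a common zero on the variety of $P_J$.

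Call an irreducible element of $R_J$ *persistent* if it divides no nonzero element of $S$. These are the ones that remain prime in $P_J$; the others become units. A common persistent factor of $\beta_j$ and $\alpha_k$ gives a common zero.

Conversely, suppose that there is a common zero. Then $\beta_j$ has a persistent factor $f$. The equation $\beta_j=0$ determines $\tau_{j+1},\dots,\tau_{k-1}$, so $\alpha_k$ vanishes wherever $f$ does. By the Nullstellensatz, $f$ divides $\alpha_k$ in $P_J$, and hence in $R_J$.

We next claim that an irreducible factor $f$ of $\beta_j$ is persistent exactly when

$$f\nmid\gamma_j\prod_{l\in J}\alpha_{l+1}\beta_l .\tag{9}$$

If $\gamma_j=0$, then $\beta_j$ is a unit in $P_J$ and both conditions fail. Otherwise the product in (9) is a unit in $P_J$, since $\alpha_{l+1}\beta_l=\Delta_l$ there. This proves necessity.

For sufficiency, note that $\partial/\partial\tau_l$ preserves $R_\emptyset$, because $x_l$ has coordinates in $S$. Define

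$$\delta=\sum_{l=j+1}^{k-1}(-1)^l\Big(\prod_{j<p<l}\beta_p\Big)\Big(\prod_{l<p<k}\alpha_p\Big)\frac{\partial}{\partial\tau_l}.$$

This derivation annihilates $S$ and each $Q_l$ with $l\in J$, so it acts on $R_J$. Moreover,

$$\delta\beta_j=\pm\gamma_j\prod_{l\in J}\alpha_{l+1}.$$

Under (9), $f$ divides $\beta_j$ but not $\delta\beta_j$, so $f\nmid\delta f$. Suppose that a nonzero element of $S$ had the form $f^eh$ with $e\ge1$ and $f\nmid h$. Then $\delta(f^eh)=0$ would force $f\mid\delta f$. Hence $f$ is persistent.

*Step 6: Divisibility of $\gamma_j$.* By Step 5 and Lemma 2, $[j,k]$ is closed exactly when some block $f$ satisfies (i) and (ii) of Definition 5 and does not divide $\gamma_j$. Assume (i), (ii) and $\gamma_j\ne0$. We show that $f\nmid\gamma_j$ is equivalent to (iii).

Work in $M_J$, and write $u=u_j$, $v=u_{j+1}$, $w=u_{j+2}$. Let $\{v,a\}$ be a missing pair with $a\ne w$. Either $a\in Z_{j+1}$, or $a$ uses $v$ as an exogenous instrument. In the second case, (7) shows that all ancestors of $v$ form missing pairs with $a$ in $M_J$. In both cases $m_v(a)=0$. Hence

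$$\gamma_j=\sum_{a\in sib[v]\cup\{w\}}\xi_j(a)\,m_v(a).\tag{10}$$

If (iii) fails, then $f$ divides $\gamma_j$. If (iii) holds, there are two cases.

Case 1: $f$ divides $\xi_j(a)$ for all $a\in sib[v]$. Then $w\notin sib[v]$, so $j+1\in J$. Modulo $f$, equation (10) reads $\gamma_j\equiv\xi_j(w)\beta_{j+1}$. This is nonzero by (ii) and (iii).

Case 2: $f\nmid\xi_j(a)$ for some $a\in sib[v]$. Replacing row $\omega_v$ of $\beta_j$ by $e_a$ preserves the block triangular form. So all blocks not containing that row divide $\xi_j(a)$, and $f$ must be the block that contains it.

If $\xi_j(v)\neq0$, then $\beta_j$ involves $\omega_{vv}$, and hence so does $f$. But $\gamma_j=\xi_j^T\Omega\xi_{j+1}$ does not involve $\omega_{vv}$, because $\xi_{j+1}(v)=0$ and $v\notin Z_j\cup Z_{j+1}$. Thus $f\nmid\gamma_j$.

If $\xi_j(v)=0$, let $c$ be the greatest common divisor of the coordinates of $\xi_j$, and note that $f\nmid c$. The variables $\omega_{vb}$ occur in $N_u$ only in column $v$, so the primitive kernel vector $\xi_j/c$ involves none of them. Neither does $m_v(a)$ for $a\neq v$, since it is zero or a signed minor of $H_{V\setminus\{v\},pa(v)}$. By (10), $\gamma_j/c$ involves none of them. But $f$ involves at least one, so again $f\nmid\gamma_j$.

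This proves (b). The final assertion follows from Lemma 1. □

**Proof of Theorem 4:**

(a) By Lemma 2(a), defects, bases and the arcs of $D_K$ can be computed by bipartite matching.

Consider a strongly connected component of $D_K$. If it has an arc whose reverse is absent, that arc lies on a cycle of length at least three. Some $\beta_j$ of this cycle is zero, so it is nonsingular. Otherwise, give the step from $u$ to $v$ the weight $-m_u(v)/m_v(u)$. Opposite steps have reciprocal weights, and a cycle is singular exactly when its weights have product one. It therefore suffices to test the fundamental cycles of a spanning tree, using Lemma 2(c). The same search finds a cycle of length at least three, of any type, if one exists.

If the procedure reaches $V$, the chosen bases, together with the predecessors on the chosen cycles, are instrument sets of the required kind.

Conversely, suppose that such sets exist and $K\neq V$. Take the first component $B$ of their graph that is not contained in $K$. If $B$ is a single variable, or a cycle that meets $K$, then some variable of $B\setminus K$ has defect zero. Otherwise all variables of $B$ have defect at most one. Then either one has defect zero, or $B$ is a cycle of $D_K$. A different choice of bases only rescales the $x_u$, which does not affect singularity. So the procedure continues.

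(b) Choose a strongly connected component $B$ of $D_K$ that no arc enters. By the search in (a), all its arcs are reversible and the weights have product one around every cycle. So there are nonzero $t_u\in L$, for $u\in B$, with

$$t_um_u(v)+t_vm_v(u)=0$$

for every missing pair inside $B$. Put $d_u=t_ux_u$ on $B$ and $d_u=0$ elsewhere.

Consider a missing pair with $u\in B$ and $v\notin B$. If $v\in K$, then $v$ is available to $u$, so $m_u(v)=0$. If $v\notin K$, then $m_u(v)=0$ because no arc enters $B$. Thus (2) has a nonzero solution, and Lemma 1(b) applies. □
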